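# Pairwise entanglement in the random pure Gaussian model of Hawking radiation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a black hole evaporates unitarily, its radiation is pure although each mode is thermal. Aurell, Hackl, Horodecki, Jonsson and Kieburg modelled the radiation by a random pure Gaussian state with Hawking's marginals. They concluded from a saddle-point calculation that two populated modes are very unlikely to be entangled. We give a short proof of this conclusion within their model. For at least four modes, with marginals in the interior of the allowed range, we express the two-mode distribution exactly through a uniformly random nonnegative matrix with prescribed row sums. Entanglement forces one entry of this matrix to be large, and the row sums bound the probability of that event. As the initial mass $M$ in Planck units tends to infinity, the two most excited modes are entangled with probability $O(Me^{-M/32})$, which improves the original bound. The probability is exponentially small for all pairs whose occupations are bounded away from zero. The original saddle-point density is incorrect in general, as we show by a counterexample, and the exact distribution replaces it.

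---

Hawking found that every mode of the radiation from a black hole is thermal [1]. Unitarity requires the radiation as a whole to be pure if the collapsing matter was pure. These statements can be reconciled only through entanglement, and one may ask whether any of it is visible between two individual modes.

Aurell, Hackl, Horodecki, Jonsson and Kieburg [2] posed this question for a random pure Gaussian state with Hawking's one-mode marginals. Their main result is that the expected entanglement of any two modes vanishes for a large black hole. For the two most excited modes, they bound the probability of entanglement by

$$P_{\rm ent}=O\big(\kappa^2M^7e^{-M/(4\pi^2)}\big).\tag{1}$$

This is Eq. (19) of [2]. Here $M$ is the initial mass in Planck units, and the constant $\kappa$, of order $10^3$ to $10^4$, fixes the evaporation rate. The derivation applies a saddle-point approximation to a matrix integral and then analyses the resulting density in ten scaling regimes.

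In this work we prove that result, with a bound stronger than (1). One Gaussian integral and one two-variable Jacobian give the exact two-mode distribution. A first-order differential inequality then gives the bound.

One part of [2] cannot be recovered. The limiting density in its Eq. (7) is false as a general statement, so we prove an exact formula in its place.

**Relation to other approaches.** The use of random pure states for black holes goes back to Page [3]. The ensemble, the two-mode variables and the radiation model used here are those of [2]. A sequel [4] treats small subsystems by the same saddle-point method. We know of no earlier rigorous proof of (1). The allowed Gaussian marginals were determined by Eisert, Tyc, Rudolph and Sanders [5]. Invariant measures under energy constraints were studied by Lupo *et al.* [6] and recently by Mancini [7].

Our exact computation is an elementary instance of the Duistermaat–Heckman approach to quantum marginals [8]. The recovery of eigenvalues from diagonal entries is known as the derivative principle [8,9]. The comparison with a flat matrix space is suggested by work of McDuff, Di Scala–Loi and Deltour [10], and of Prato–Wu [11]. None of their theorems is needed below.

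The polytope that appears was studied in [12], and its lattice points in [13], where a similar translation of entries is used. The monotonicity of its volume has a known analogue for contingency tables [14, Eq. (2.4)]. Our counterexample is modelled on the phase transition of such tables [15].

**Pure Gaussian states with prescribed marginals.** We consider centred Gaussian states of $N$ modes, normalized so that the vacuum has covariance matrix $\mathbb 1$. The pure states are $C=SS^T$ with $S\in\mathrm{Sp}(2N)$. They carry an invariant measure $\lambda$ induced by Haar measure.

Let $C_{(i)}$ be the diagonal $2\times2$ blocks of $C$, and set $\mu_i=\sqrt{\det C_{(i)}}$ and $a_i=\mu_i-1$. We call $\mu=(\mu_1,\dots,\mu_N)$ *admissible* if

$$N\ge4\qquad\text{and}\qquad 0<a_i<\sum_{j\ne i}a_j\quad\text{for all }i.\tag{2}$$

These are the strict forms of the inequalities in [5].

The ensemble of [2] is $\lambda$ with the blocks $C_{(i)}$ fixed by a delta function. We give this its usual meaning: condition $\lambda$ on a neighbourhood of the prescribed blocks, and let the neighbourhood shrink. Weak limit points exist by compactness. Our results hold for each of them, and the two-mode distribution does not depend on the choice.

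**Correlations and entanglement of two modes.** Label any two modes 1 and 2, and let $C_{1\wedge2}$ be their $4\times4$ covariance matrix. Local symplectic transformations bring its diagonal blocks to $\mu_i\mathbb 1$ and its off-diagonal block to

$$C_{(12)}=\tfrac1{\sqrt2}\operatorname{diag}(d_++d_-,\,d_+-d_-),\qquad d_\pm\ge0.$$

Let $\nu=(\nu_+,\nu_-)$, with $\nu_+\ge\nu_-\ge1$, be the symplectic eigenvalues of $C_{1\wedge2}$. Put

$$s=\nu_++\nu_-,\quad w=\nu_+-\nu_-,\quad s_0=\mu_1+\mu_2,\quad w_0=|\mu_1-\mu_2|.$$

The eigenvalues determine the correlations through

$$d_-^2=\frac{(s_0^2-s^2)(s_0^2-w^2)}{8\mu_1\mu_2},\qquad d_+^2=\frac{(s^2-w_0^2)(w^2-w_0^2)}{8\mu_1\mu_2}.\tag{3}$$

For given $\mu_1,\mu_2$, their possible values form the triangle $\Sigma(\mu_1,\mu_2)$, where

$$\Sigma(u,v)=\{\nu:\ \nu_-\ge1,\ s\le u+v,\ w\ge|u-v|\}.\tag{4}$$

The probability bound uses only one consequence of the partial transposition criterion. *If the two modes are entangled, then*

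$$\frac{s_0-s}2>t_*:=\frac{a_1a_2}{2(\mu_1+\mu_2)}.\tag{5}$$

These facts and the theorems below are proved in the Supplementary Material.

**Exact distribution of two-mode correlations.** For $\mu\in\mathbb R^N$, define the polytope

$$\mathcal P(\mu)=\Big\{x:\ x_{ij}=x_{ji}\ge0,\ \ x_{ii}=0,\ \ \sum_jx_{ij}=\mu_i-1\Big\}.$$

Let $V(\mu)$ be its $N(N-3)/2$-dimensional volume, and write $\mu'=(\mu_3,\dots,\mu_N)$.

*Theorem 1. Let $\mu$ be admissible. Draw $x$ uniformly from $\mathcal P(\mu)$, and put $z=\sum_{j\ge3}\sqrt{x_{1j}x_{2j}}\,e^{i\phi_j}$ with independent uniform phases $\phi_j$. Then $(\nu_+,\nu_-)$ is distributed as the pair of eigenvalues of*

$$H=\begin{pmatrix}\mu_1-x_{12}&z\\ \bar z&\mu_2-x_{12}\end{pmatrix}.\tag{6}$$

*For $u+v\le s_0$ and $|u-v|\ge w_0$, the distribution function is*

$$\Pr\big[\nu\in\Sigma(u,v)\big]=\frac{V(u,v,\mu')}{V(\mu_1,\mu_2,\mu')}.\tag{7}$$

Taking the trace in (6) shows that $(s_0-s)/2$ is distributed as $x_{12}$. By (5), therefore, $P_{\rm ent}\le\Pr[x_{12}\ge t_*]$. The entry $x_{12}$ shares the row sum $a_1$ with the other entries $x_{1j}$. It is unlikely to be large if many modes are nearly as excited as mode 2, or more so.

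*Theorem 2. Let $\mu$ be admissible, and put $k(r)=\#\{j\ne1:\mu_j\ge\mu_2-r\}$. For every $t\ge0$,*

$$\Pr[x_{12}\ge t]\le k(t)\exp\Big(1-\frac1{a_1}\int_0^tk(r)\,dr\Big).\tag{8}$$

*In particular, the right side at $t=t_*$ bounds $P_{\rm ent}$.*

Having many populated modes is not enough by itself. For $\mu=(13,13,2,\dots,2)$ we show that $P_{\rm ent}>1/2$ for every $N\ge4$. The density in Eq. (7) of [2] would give $P_{\rm ent}\to0$.

**Entanglement in the radiation of an evaporating black hole.** The model of [2] divides the evaporation into epochs $n=1,\dots,K$, with masses $M_n=M-n+1$. The final mass is taken to be small there, and we need only $M/2\le K\le M$. The modes of epoch $n$ are thermal, with

$$\mu_{n\ell}=\coth\frac{\ell}{bM_n},\qquad b=\frac{\kappa}{8\pi^2},\qquad \ell=1,2,\dots\tag{9}$$

We keep any finite set of modes that contains all those with $\ell\le bM_n$. This includes the frequency cutoff used in [2].

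*Theorem 3. In this model the following hold as $M\to\infty$, uniformly in $K$ and in the cutoff. In (ii)–(iv), $\kappa>0$ is fixed.*

*(i) For the two most excited modes, uniformly in $\kappa\ge1$,*

$$P_{\rm ent}=O\big(Me^{-M/32}\big).\tag{10}$$

*(ii) For each $\delta>0$ there are $c,c'>0$ such that, for large $M$, every pair with $\mu_1\ge\mu_2\ge1+\delta$ has $P_{\rm ent}\le e^{-cM^2/\mu_1}$. With probability at least $1-e^{-c'M}$, all these pairs are separable.*

*(iii) The largest logarithmic negativity among all pairs of modes has expectation tending to zero.*

*(iv) For each fixed $A$, the pairs with $\mu_1,\mu_2\le A$ have $\mathbb E(d_+^2+d_-^2)=O(M^{-2})$.*

Since $32<4\pi^2$, part (i) implies (1). Parts (ii) and (iii) give the conclusion of [2] for all pairs simultaneously. Part (iv) gives the suppression of correlations between thinly populated modes, with the power of $M$ found there.

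**Discussion.** In the random pure Gaussian model, the radiation of a large black hole is purified with vanishing entanglement between any two of its modes. The reason is that each mode has many competitors of similar or greater excitation. This depends on the spectrum (9), and it can fail when two modes are excited far above all others. Our results concern the model only. They do not address whether actual Hawking radiation is Gaussian or typical.

---

# Supplementary Material

## I. Introduction and summary

Section II contains the two-mode algebra. Section III proves Theorem 1, and Section IV proves Theorem 2. The bound (10) then follows by counting modes in Section V A. The rest of Section V completes Theorem 3, and Section VI treats the saddle-point density.

Besides textbook facts about Gaussian states [16], we use Simon's separability criterion and two classical polar-coordinate formulas. They are stated where needed.

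## II. The two-mode Gaussian state

The standard symplectic invariants of $C_{1\wedge2}$ are [16]

$$\begin{aligned}\nu_+^2+\nu_-^2&=\mu_1^2+\mu_2^2+2\det C_{(12)}=\mu_1^2+\mu_2^2+d_+^2-d_-^2,\\ \nu_+^2\nu_-^2&=\det C_{1\wedge2}=\mu_1^2\mu_2^2-\mu_1\mu_2(d_+^2+d_-^2)+\tfrac14(d_+^2-d_-^2)^2.\end{aligned}\tag{S1}$$

Solving for $d_\pm^2$ gives (3).

In standard form, $C_{1\wedge2}$ is positive definite exactly when both singular values of $C_{(12)}$ are below $\sqrt{\mu_1\mu_2}$. Equivalently, $\det C_{1\wedge2}>0$ and $|\det C_{(12)}|<\mu_1\mu_2$. The last condition reads $w_0^2<(s^2+w^2)/2<s_0^2$, so it implies $s>w_0$ and $w<s_0$. Nonnegativity in (3) then gives $s\le s_0$ and $w\ge w_0$. Conversely, every $\nu\in\Sigma(\mu_1,\mu_2)$ satisfies all these conditions. This proves that the range is (4).

Simon's criterion [17] states that a two-mode Gaussian state is entangled if and only if $\det C_{1\wedge2}+1<\mu_1^2+\mu_2^2-2\det C_{(12)}$. By (S1), this is

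$$s^2+(\nu_+\nu_--1)^2<2(\mu_1^2+\mu_2^2).\tag{S2}$$

Since $\nu_\pm\ge1$, we have $\nu_+\nu_--1\ge s-2\ge0$. Hence (S2) implies

$$(s-1)^2<\mu_1^2+\mu_2^2-1=(s_0-1)^2-2a_1a_2.$$

Thus $2a_1a_2<(s_0-s)(s_0+s-2)\le2s_0(s_0-s)$, which is (5).

## III. The invariant measure and the exact distribution

### A. Preliminaries

The linear map from symmetric matrices with zero diagonal to their row sums is onto. No coordinate $x_{ij}$ vanishes identically on its kernel, as alternating signs around a four-cycle show. Parametrize the fibres by translates of this kernel. Dominated convergence then shows that $\mu\mapsto\int_{\mathcal P(\mu)}f$ is continuous on $\mathbb R^N$ for every continuous $f$. In particular, $V$ is continuous.

Let $e_i$ be the unit vectors. The set $\{0\le a_i\le1,\ \sum_ia_i=2\}$ has vertices $e_i+e_j$, so (2) describes the interior of the cone they generate. For admissible $\mu$, the polytope therefore contains a point with all off-diagonal entries positive, and $V(\mu)>0$.

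Write $C_{(i)}=\mu_i\zeta_i$ with $\det\zeta_i=1$. The matrix $\zeta_i$ lies in the hyperbolic plane $\mathrm{Sp}(2)/\mathrm{SO}(2)$. Its invariant area is $d\zeta_i=dh_i\,d\varphi_i/2\pi$, where $h_i=\frac12\operatorname{tr}\zeta_i\ge1$ and $\varphi_i$ is the polar angle.

The group $\mathrm{Sp}(2)^N$ preserves $\lambda$, fixes $(\mu,\nu)$, and acts transitively on $\zeta=(\zeta_1,\dots,\zeta_N)$. By uniqueness of invariant measures, the image of $\lambda$ in the variables $(\zeta,\mu,\nu)$ has the form

$$\Big(\prod_i\mu_i\,d\zeta_i\Big)\,m(d\mu,d\nu)\tag{S3}$$

for some measure $m$. It is locally finite, because bounded diagonal blocks confine $C$ to a compact set. Our task is to condition $m$ on $\mu$. We establish two properties that determine $m$.

### B. The one-mode marginals

The first property is that, after normalizing $\lambda$,

$$\text{the }\mu\text{-marginal of }m\text{ is }V(\mu)\,d\mu.\tag{S4}$$

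A pure state has an Euler decomposition $C=O\big(\bigoplus_k\operatorname{diag}(e^{r_k},e^{-r_k})\big)O^T$, where $O$ is the real form of some $U\in\mathrm U(N)$. With $\tau_k=\cosh r_k-1\ge0$, the polar-coordinate formula is [6, Theorem 2]

$$d\lambda\propto\prod_{k<l}|\tau_k-\tau_l|\,d\tau\,dU.$$

The same expression gives Lebesgue measure on complex symmetric matrices in the coordinates $W=U\operatorname{diag}(\sqrt{\tau_k})\,U^T$ [18, Chapter III]. Moreover,

$$\mu_ih_i-1=\sum_k|U_{ik}|^2\tau_k=\sum_j|W_{ij}|^2.$$

For $\omega_i>0$, a Gaussian integral over $W$ therefore gives

$$\int e^{-\sum_i\omega_i(\mu_ih_i-1)}\,d\lambda\ \propto\ \prod_i\frac1{\omega_i}\prod_{i<j}\frac1{\omega_i+\omega_j}.$$

In (S3), the integral over $\zeta_i$ contributes $\int_1^\infty\mu_ie^{-\omega_i(\mu_ih-1)}dh=e^{-\omega_ia_i}/\omega_i$. Hence

$$\int e^{-\omega\cdot a}\,dm\ \propto\ \prod_{i<j}\int_0^\infty e^{-(\omega_i+\omega_j)x_{ij}}\,dx_{ij}\ \propto\ \int e^{-\omega\cdot a}\,V(\mu)\,d\mu.$$

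Uniqueness of Laplace transforms proves (S4).

### C. The two-mode symmetry

The second property is that, for every bounded Borel set $B$ of values of $\mu'$, there is a function $g_B\ge0$ with

$$m(d\mu_1,d\mu_2,B,d\nu)=\mathbf 1_{\Sigma(\mu_1,\mu_2)}(\nu)\,g_B(\nu)\,d\nu\,d\mu_1\,d\mu_2.\tag{S5}$$

Thus $\mu_1$ and $\mu_2$ enter only through the boundary of the triangle.

Multiply $\lambda$ by $\mathbf 1[\mu'\in B]\prod_{j\ge3}\mu_j^{-1}\mathbf 1[h_j\le2]$. By (S3), the image of this weighted measure in the variables $(\zeta_1,\zeta_2,\mu_1,\mu_2,\nu)$ is $\mu_1\mu_2\,d\zeta_1d\zeta_2$ times the left side of (S5). We compute this image again through the map $C\mapsto C_{1\wedge2}$.

That map is analytic. Its range has nonempty interior, since two further modes suffice to purify any two-mode state. It therefore has full rank almost everywhere, and the image measure has a Lebesgue density. Both the weighted measure and Lebesgue measure are invariant under $\mathrm{Sp}(4)$ acting on modes 1 and 2. By Williamson's normal form, the density is a function of $\nu$ alone.

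It remains to write Lebesgue measure in our variables. Each diagonal block contributes $\mu_i^2\,d\mu_i\,d\zeta_i$. Bringing these blocks to $\mu_i\mathbb 1$ changes $C_{(12)}$ by a linear map of determinant one. The resulting block is $(d_+R+d_-R')/\sqrt2$, with $R$ a rotation and $R'$ a reflection. Integrating over their angles leaves a constant times $d(d_+^2)\,d(d_-^2)$. By (S1),

$$\mu_1\mu_2\,d(d_+^2)\,d(d_-^2)\ \propto\ d(\nu_+^2+\nu_-^2)\,d(\nu_+^2\nu_-^2).$$

On the range (4), Lebesgue measure thus becomes $\mu_1\mu_2\,d\zeta_1d\zeta_2\,d\mu_1d\mu_2\,d\nu$ times a function of $\nu$. This proves (S5).

### D. Proof of Theorem 1

Integrating (S5) over $\nu$ and using (S4), we obtain

$$\int_{\Sigma(u,v)}g_B(\nu)\,d\nu=\int_BV(u,v,\mu')\,d\mu'.\tag{S6}$$

This holds for almost all $(u,v)$, and hence for all by continuity. The triangles are closed under intersection and generate the Borel sets of $\{\nu_+\ge\nu_-\ge1\}$. So (S6) determines $g_B$, and only one measure satisfies both (S4) and (S5).

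Now take Lebesgue measure on complex symmetric matrices $W$ with zero diagonal. Set $x_{ij}=|W_{ij}|^2$ and $\mu_i=1+\sum_jx_{ij}$. The $x_{ij}$ carry Lebesgue measure, and the phases are independent and uniform. Let $Y=(W_{ij})_{i\le2<j}$, and let $\nu$ be the eigenvalues of $\mathbb 1+YY^\dagger$, which is the matrix $H$ of (6).

The resulting measure on $(\mu,\nu)$, suitably normalized, satisfies (S4) by construction. It also satisfies (S5), since $\nu$ has a density and:

- The entry $x_{12}$ affects neither $\nu$ nor $\mu'$. Hence $\mu_1+\mu_2=s+2x_{12}$ carries Lebesgue measure on $[s,\infty)$, whatever the other entries are.
- The action $Y\mapsto UY$ of $\mathrm U(2)$ preserves $\nu$, $\mu'$ and the measure. Given $\nu$ and $\mu'$, the traceless part of $H$ is therefore uniform on a two-sphere. Its coordinate $H_{11}-H_{22}=\mu_1-\mu_2$ is uniform on $[-w,w]$.

This measure must then be $m$. Its conditional law given $\mu$ is the one in (6). By Section III A, that law is weakly continuous at every admissible $\mu$. It is therefore the limit obtained from shrinking neighbourhoods.

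Finally, (S5) and (S6) give (7) for almost every $\mu$ and a countable dense set of $(u,v)$. The left side of (7) is the distribution function of a weakly continuous family, and the right side is jointly continuous. Thus (7) holds throughout. ∎

Since (S6) holds for every $B$, the nesting of the triangles also gives:

**(M)** *$V(u,v,\mu')$ is a nondecreasing function of $u+v$ and a nonincreasing function of $|u-v|$.*

By permutation symmetry, the same is true for any two coordinates of $V$.

## IV. Estimate for the probability of entanglement

We prove Theorem 2. Write $e_{ij}=e_i+e_j$. Subtracting $r\ge0$ from the entry $x_{ij}=x_{ji}$ shows that

$$\Pr[x_{ij}\ge r]=V(\mu-re_{ij})/V(\mu).\tag{S7}$$

Averaging the first row sum over the polytope therefore gives

$$(\mu_1-1)V(\mu)=\sum_{j\ne1}\int_0^\infty V(\mu-qe_{1j})\,dq.\tag{S8}$$

This holds for all $\mu\in\mathbb R^N$, both sides being zero when $V(\mu)=0$.

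Put $T(r)=\Pr[x_{12}\ge r]$ and $G(r)=\int_r^\infty T$. If $j\ge3$ and $\mu_j\ge\mu_2-r$, then (M), applied to coordinates 2 and $j$, gives

$$V(\mu-re_{12}-qe_{1j})\ge V(\mu-re_{12}-qe_{12})\qquad(q\ge0).$$

Indeed, the left side subtracts $q$ from the larger of these two coordinates, and the right side from the smaller.

Apply (S8) at the point $\mu-re_{12}$. Including $j=2$, at least $k(r)$ of its terms are at least $V(\mu)G(r)$. Hence

$$k(r)\,G(r)\le a_1T(r)=-a_1G'(r).\tag{S9}$$

As $G(0)=\mathbb Ex_{12}\le a_1$, integration yields $G(r)\le a_1\exp\big(-a_1^{-1}\int_0^rk\big)$.

Let $h=a_1/k(t)$. If $h>t$, the right side of (8) exceeds one. Otherwise, since $T$ is nonincreasing and $k$ is nondecreasing,

$$T(t)\le\frac{G(t-h)}h\le k(t)\exp\Big(1-\frac1{a_1}\int_0^tk\Big).\qquad∎$$

## V. Application to the black hole

We now prove Theorem 3. The inequalities $1/\xi<\coth\xi<1+1/\xi$ give

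$$bM_n/\ell<\mu_{n\ell}<1+bM_n/\ell.\tag{S10}$$

The three largest marginals are all $b(M+O(1))$, so $\mu$ is admissible for large $M$.

### A. The most excited modes

For the two most excited modes, $a_1$ and $a_2$ equal $b(M+O(1))$. Hence $t_*=b(M/4+O(1))$.

For large $M$, only modes with $\ell=1$ reach $\mu_2-t_*$, and these have $\mu_{n1}=b(M-n+O(1))$. Thus $k(r)=r/b+O(1)$ for $0\le r\le t_*$, and

$$k(t_*)=O(M),\qquad \frac1{a_1}\int_0^{t_*}k(r)\,dr=\frac M{32}+O(1).$$

All errors are uniform in $\kappa\ge1$. Theorem 2 gives (i). ∎

### B. All pairs of modes

Let $Q(y)$ count the retained modes with marginal at least $y$. For $0<\epsilon\le1/2$,

$$Q(y)\le\frac{bM^2}{y-1}\quad(y>1),\qquad Q(y)\ge\frac{\epsilon bM^2}{4y}\quad\big(1\le y\le(1-\epsilon)bM\big).\tag{S11}$$

The upper bound follows directly from (S10). For the lower bound, at least $\epsilon M$ epochs have $M_n\ge(1-\epsilon)M$. Each contributes at least $\lfloor bM_n/y\rfloor\ge bM/(4y)$ modes.

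Suppose $\mu_1\ge\mu_2\ge1+\delta$, and put $\theta=\delta/(1+\delta)$. Then $a_i\ge\theta\mu_i$ for $i=1,2$, so

$$\theta^2\mu_2/4\le t_*\le a_2/2.$$

Since $\mu_2\le bM+1$, the lower bound in (S11) applies for large $M$ to $y=\mu_2-t_*/2$, with $\epsilon=\theta^2/16$. It gives $k(t_*/2)\ge Q(y)-1\ge c_1M^2/\mu_2$. Consequently

$$\frac1{a_1}\int_0^{t_*}k\ \ge\ \frac{t_*\,k(t_*/2)}{2\mu_1}\ \ge\ \frac{c_2M^2}{\mu_1},$$

where $c_1,c_2>0$ depend only on $\delta$ and $\kappa$.

The prefactor in (8) is at most $Q(1+\delta/2)=O(M^2)$. It can be absorbed into the exponential because $\mu_1\le bM+1$. A union bound over the $O(M^4)$ pairs completes (ii).

Across the cut between mode $i$ and all other modes, a pure Gaussian state is locally equivalent to a two-mode squeezed vacuum together with vacuum modes [16]. Its logarithmic negativity is $\operatorname{arccosh}\mu_i$, and discarding modes cannot increase this quantity [19]. By (ii), the expected maximum over all pairs is therefore at most

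$$\operatorname{arccosh}(1+\delta)+e^{-c'M}\operatorname{arccosh}(bM+1).$$

Letting $M\to\infty$ and then $\delta\to0$ proves (iii). ∎

### C. Correlations of thinly populated modes

On the triangle (4), both $s_0^2-w^2$ and $s^2-w_0^2$ are at most $4\mu_1\mu_2$. In the representation (6), we have $s_0-s=2x_{12}$ and $w^2-w_0^2=4|z|^2$. Equation (3) then gives

$$\mathbb Ed_-^2\le2s_0\,\mathbb Ex_{12},\qquad \mathbb Ed_+^2\le2\,\mathbb E|z|^2\le\sum_{j\ge3}\mathbb E(x_{1j}^2+x_{2j}^2).\tag{S12}$$

We need two facts about the entries. First, apply (S9) to any ordered pair $(i,j)$ with $Q(\mu_j)\ge2$. The first two moments are $G(0)$ and $2\int_0^\infty G$, so

$$\mathbb Ex_{ij}\le\gamma_{ij},\qquad \mathbb Ex_{ij}^2\le2\gamma_{ij}\,\mathbb Ex_{ij},\qquad \gamma_{ij}=\frac{a_i}{Q(\mu_j)-1}.\tag{S13}$$

Second, for any admissible $\mu$, let $i,j,l,o$ be distinct, with $\mu_l\ge\mu_i$ and $\mu_o\ge\mu_j$. Property (M), used on the pairs $(i,l)$ and $(j,o)$, gives

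$$V(\mu-re_{ij})\le V(\mu-\tfrac r2e_{il}-\tfrac r2e_{jo})\le V(\mu-\tfrac r2e_{il}).$$

By (S7), this means

$$\Pr[x_{ij}\ge r]\le\Pr[2x_{il}\ge r].\tag{S14}$$

Now let $\mu_1,\mu_2\le A$, where we may assume $A\ge2$. By (S11), $Q(2A)$ is of order $M^2$. In particular, (S13) gives $\mathbb Ex_{12}=O(M^{-2})$.

Let $o$ be the most excited mode. For large $M$, (S10) provides a mode $l$ with $A<\mu_l\le2A$. Split $\sum_j\mathbb Ex_{1j}^2$ into three parts.

- The modes with $\mu_j\le2A$ have $\gamma_{1j}=O(M^{-2})$. They contribute $O(M^{-2})$ in total, because $\sum_j\mathbb Ex_{1j}=a_1$.
- Mode $o$ contributes at most $2\gamma_{o1}^2=O(M^{-2})$.
- Each of the remaining $O(M^2)$ modes contributes at most $4\,\mathbb Ex_{1l}^2=O(M^{-4})$, by (S14) and (S13).

The same argument applies to row 2. Substituting into (S12) proves (iv). ∎

## VI. Comparison with the saddle-point density

For many modes, Eq. (7) of [2] asserts that the density of $(d_+,d_-)$ on the allowed region is proportional to

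$$\frac{d_+d_-}{(\nu_+^2-1)^2(\nu_-^2-1)^2}\prod_{j\ge3}\frac{(\nu_+^2-1)(\nu_-^2-1)}{(\mu_j^2\nu_+^2-1)(\mu_j^2\nu_-^2-1)}.\tag{S15}$$

Take $\mu=(13,13,2,\dots,2)$, which is admissible for every $N\ge4$. The function $\log[(y^2-1)/(4y^2-1)]$ is increasing and strictly concave for $y>1$. As $N\to\infty$, the density (S15) therefore concentrates at the product state $\nu_\pm=13$. It predicts $P_{\rm ent}\to0$.

In the actual ensemble, (S14) gives $\mathbb Ex_{13}\le2\,\mathbb Ex_{34}$. By symmetry, the third row sum reads

$$1=2\,\mathbb Ex_{13}+(N-3)\,\mathbb Ex_{34},$$

so $\mathbb Ex_{13}\le2/(N+1)$. By (6),

$$\mathbb E(s-2)=2(N-2)\,\mathbb Ex_{13}<4.$$

Markov's inequality gives $\Pr[s<10]>1/2$. When $s<10$, the left side of (S2) is below $10^2+24^2=4\cdot13^2$, so the modes are entangled. Hence $P_{\rm ent}>1/2$ for every $N\ge4$.

The discrepancy can also be checked without Theorem 1. Purity means $C\Omega C=\Omega$, where $\Omega$ is the symplectic form. The first diagonal block of this identity gives $\mu_1^2+\sum_{j\ne1}\det C_{(1j)}=1$. If all $\mu_i=2$, symmetry therefore forces

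$$\mathbb E(d_-^2-d_+^2)=\frac6{N-1}.$$

The Gaussian approximation of (S15), given in Eqs. (8) and (9) of [2], yields $210/[19(N-2)]$ instead.

Finally, for the two most excited Hawking modes, repeat Section V A with $t=\epsilon bM$ and any fixed $0<\epsilon<1/4$. It shows that $s/s_0\to1$ in probability. This excludes the nondegenerate limiting density in Eq. (18) of [2]. The entanglement bound (1) nevertheless holds, by (10).

## References

[1] S. W. Hawking, Commun. Math. Phys. **43**, 199 (1975); Phys. Rev. D **14**, 2460 (1976).

[2] E. Aurell, L. Hackl, P. Horodecki, R. H. Jonsson and M. Kieburg, *Random pure Gaussian states and Hawking radiation*, arXiv:2311.10562.

[3] D. N. Page, Phys. Rev. Lett. **71**, 1291 and 3743 (1993).

[4] E. Aurell, L. Hackl and M. Kieburg, *Average entanglement entropy of a small subsystem in a constrained pure Gaussian state ensemble*, arXiv:2505.03696.

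[5] J. Eisert, T. Tyc, T. Rudolph and B. C. Sanders, *Gaussian quantum marginal problem*, Commun. Math. Phys. **280**, 263 (2008).

[6] C. Lupo, S. Mancini, A. De Pasquale, P. Facchi, G. Florio and S. Pascazio, *Invariant measures on multimode quantum Gaussian states*, arXiv:1202.2456.

[7] S. Mancini, *Statistical behavior of the von Neumann entropy for large continuous variable systems*, arXiv:2612.42864.

[8] M. Christandl, B. Doran, S. Kousidis and M. Walter, *Eigenvalue distributions of reduced density matrices*, Commun. Math. Phys. **332**, 1 (2014).

[9] M. Kieburg and J. Zhang, *Derivative principles for invariant ensembles*, arXiv:2007.15259.

[10] D. McDuff, J. Differential Geom. **28**, 467 (1988); A. J. Di Scala and A. Loi, arXiv:math/0603141; G. Deltour, arXiv:1102.4723.

[11] E. Prato and S. Wu, *Duistermaat–Heckman measures in a non-compact setting*, arXiv:alg-geom/9307005.

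[12] J. de Jong and R. Wulkenhaar, *The asymptotic volume of diagonal subpolytopes of symmetric stochastic matrices*, arXiv:1701.07719.

[13] B. D. McKay and J. C. McLeod, *Asymptotic enumeration of symmetric integer matrices with uniform row sums*, arXiv:1108.4496.

[14] A. Barvinok, *Brunn–Minkowski inequalities for contingency tables and integer flows*, arXiv:math/0603655.

[15] S. Dittmer, H. Lyu and I. Pak, *Phase transition in random contingency tables with non-uniform margins*, arXiv:1903.08743.

[16] A. Serafini, *Quantum Continuous Variables* (Taylor & Francis, 2017).

[17] R. Simon, *Peres–Horodecki separability criterion for continuous variable systems*, Phys. Rev. Lett. **84**, 2726 (2000).

[18] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (American Mathematical Society, 1963).

[19] G. Vidal and R. F. Werner, *Computable measure of entanglement*, Phys. Rev. A **65**, 032314 (2002).
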